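\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbf{K}\,}
\newcommand{\Not}{\mathbf{not}\,}
\newcommand{\Katom}{$\mathbf{K}$-atom}
\newcommand{\Katoms}{$\mathbf{K}$-atoms}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KA}{\mathsf{KA}}
\newcommand{\OB}[2]{\mathsf{OB}_{#1,#2}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\lfp}{\mathbf{lfp}}

\title{A Trade-Off Between Size and Ontology Copies for Eliminating Disjunction from Three-Valued Hybrid MKNF Knowledge Bases}
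\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid MKNF knowledge bases combine nonmonotonic rules with an ontology.
Killen and You describe the three-valued models of a knowledge base with disjunctive rules through its head-cuts, a family of normal programs that can be exponentially large.
We ask whether one normal knowledge base can do the work of the whole family.
We consider translations that are built from a finite ground program without looking at the ontology.
Such a translation may use $k$ renamed copies of the ontology and connect them with new axioms, and it must preserve the truth values that models give to the original \Katoms{}.
Suppose that the program has $n$ \Katoms{}, at most $p$ of which occur in positive bodies.
We show that $\max(p,1)$ copies allow a translation of polynomial size whose models correspond one-to-one to the original models.
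For $1\le k<p\le n$, the number of \Katoms{} that a translation needs in the worst case is $2^{n-k}$, up to a factor polynomial in $n$.
The lower bound is unconditional and holds for acyclic programs without negation.
As an application, we obtain the models of a disjunctive knowledge base from a single approximator in AFT (approximation fixpoint theory) together with a satisfiability test.
\end{abstract}

\section{Introduction}\label{sec:intro}

Motik and Rosati \cite{MR10} introduced hybrid MKNF knowledge bases, which join answer set programs and ontologies inside Lifschitz's logic of minimal knowledge and negation as failure \cite{Lif91}.
Knorr et al.\ \cite{KAH11} gave them a three-valued semantics.
When all rules are normal, this semantics is well understood: Liu and You characterize its models by stable partitions \cite{LY17} and by the stable fixpoints of an approximator \cite{LY21}.

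Killen and You \cite{KY21,KY22} reach disjunctive rules by way of normal ones.
A head-cut keeps one atom from the head of each relevant rule, and a candidate model is verified by computing a least fixpoint for every head-cut.
All head-cuts share the original ontology, which is used only as a black box.
There can be exponentially many of them, however.
This leads us to ask whether the family can be replaced by a single normal knowledge base, still treating the ontology as a black box, and what the replacement costs.

For programs without an ontology, the elimination of disjunction has a long history.
Ben-Eliyahu and Dechter \cite{BD94} show that shifting works for head-cycle-free programs.
Eiter et al.\ \cite{EFTW04} determine when an equivalent normal program exists, and Zhang and Zhang \cite{ZZ13} tie translatability over finite structures to the question of whether NP equals coNP.
Closest to our construction are translations that hand the minimality check to a stronger component of the target language.
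Sakama and Inoue \cite{SI93} use the classical entailment of default logic, and Bichler et al.\ \cite{BMW16} use large non-ground rule bodies.
Following this idea, we hand the check to new axioms of the ontology.
None of these works has to deal with an ontology that is already present, and we know of no earlier bounds for that setting.

A given ontology matters because a smaller model may be visible only in several of its first-order models at once.
The new axioms must therefore refer to several copies of it.
We determine how the number $k$ of copies trades against the size of the translation, for ground programs and for translations that do not depend on the ontology.
If $p\ge 1$ \Katoms{} occur in positive bodies, then $p$ copies give polynomial size.
With $1\le k<p$ copies, the worst-case number of \Katoms{} is $2^{n-k}$ up to a factor polynomial in $n$, where $n$ is the number of original \Katoms{}.

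Section~\ref{sec:motivation} explains why we count copies, and Section~\ref{sec:prelim} fixes notation.
In Section~\ref{sec:upper}, we construct the translations.
In Section~\ref{sec:lower}, we prove the matching lower bound.
Section~\ref{sec:aft} applies the construction to AFT, and Section~\ref{sec:discussion} discusses the limits of the results.

\section{Motivation}\label{sec:motivation}

Head-cuts were proposed so that the theory of normal knowledge bases could be reused for disjunctive ones.
A translation is the most direct form of reuse, since any characterization of the three-valued models of normal knowledge bases applies to its output unchanged.
Killen and You also stress that an ontology should not have to be analyzed, for instance to extract a dependency graph.
An ontology is often much larger than the program and is maintained separately.
We therefore want to translate the program once and to plug in any ontology later.

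Renaming is an operation that can be applied to an ontology without analyzing it.
It is already used for normal rules, where the query procedure of Alferes et al.\ \cite{AKS13} works with a doubled knowledge base.
One copy serves the true atoms and the other serves the atoms that are not false.
One might expect that two copies, or some other fixed number, also suffice to remove disjunction efficiently.
Our results show that no fixed number does.
Since each copy repeats the largest part of the knowledge base, it is useful to know how much a copy saves.
In the worst case, and up to polynomial factors, each copy halves the size of the rest of the translation until the threshold $p$ is reached.

\section{Preliminaries}\label{sec:prelim}

We follow Killen and You \cite{KY22} and recall only what we need.
A \emph{program} $\PP$ is a finite set of ground rules
\[
\K h_0,\dots,\K h_i \leftarrow \K a_1,\dots,\K a_j,\ \Not c_1,\dots,\Not c_l .
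\]
The head is read as a disjunction, and the program is \emph{normal} if every head has one atom.
A \emph{knowledge base} $\KB=(\OO,\PP)$ pairs a program with an ontology, which we identify with its translation to a first-order sentence.
We write $\KA(\PP)$ for the set of \Katoms{} $\K a$ such that $a$ occurs in $\PP$, and we identify $\K a$ with $a$.
Throughout, $A=\KA(\PP)$, $n=|A|\ge 1$, and $\|\PP\|$ is the number of atom occurrences in $\PP$.
For $S\subseteq A$, let $\OB{\OO}{S}=\{\OO\}\cup S$.

We adopt the standard name assumption \cite{MR10}, so all first-order interpretations are Herbrand interpretations over one countably infinite set of constants.
If equality is used, we treat it as an ordinary predicate whose congruence axioms belong to $\OO$.

A \emph{partition} is a pair $(T,P)$ with $T\subseteq P\subseteq A$.
An \emph{MKNF interpretation} is a pair $(M,N)$ of sets of first-order interpretations with $\emptyset\ne N\subseteq M$.
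It \emph{induces} the partition in which $T$ and $P$ consist of the atoms of $A$ that are true throughout $M$ and throughout $N$, respectively.
Let $(M,N)$ induce $(T,P)$ and let $(M',N')$ induce $(T',P')$.
We evaluate $\KB$ \emph{in $(M',N')$ relative to $(M,N)$} over the truth values $\mathbf f<\mathbf u<\mathbf t$ as follows.
\begin{itemize}
\item $\K a$ is $\mathbf t$ if $a\in T'$, is $\mathbf u$ if $a\in P'\setminus T'$, and is $\mathbf f$ otherwise.
\item $\Not a$ is $\mathbf f$ if $a\in T$, is $\mathbf u$ if $a\in P\setminus T$, and is $\mathbf t$ otherwise.
\item A rule holds if the maximum over its head is at least the minimum over its body.
\item $\KB$ holds if all of its rules hold and every member of $M'$ satisfies $\OO$.
\end{itemize}

\begin{definition}
An MKNF interpretation $(M,N)$ is a \emph{(three-valued) MKNF model} of $\KB$ if, relative to $(M,N)$, the knowledge base holds in $(M,N)$ and in no other MKNF interpretation $(M',N')$ with $M\subseteq M'$ and $N\subseteq N'$.
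A partition is \emph{stable} if an MKNF model induces it.
\end{definition}

A \emph{trace} of $\OO$ is a set $\{a\in A\mid I\models a\}$ where $I\models\OO$.
We write $\Tr(\OO)$ for the set of traces.
A set $X\subseteq A$ is \emph{closed} if it is the intersection of one or more traces.
Equivalently, $\OB{\OO}{X}$ is consistent and entails no atom of $A\setminus X$.
A partition is saturated in the sense of \cite{KY22} exactly when both of its sets are closed.

The \emph{reduct} $\PP/S$ is obtained by deleting each rule that contains $\Not c$ for some $c\in S$ and dropping the negative bodies of the other rules.
We write $X\models\PP/S$ if $X$ meets the head of every rule of $\PP/S$ whose body is contained in $X$.
The next two lemmas restate known characterizations \cite{LY17,KY22} in the form that we use.

\begin{lemma}\label{lem:stable}
A partition $(T,P)$ is stable for $(\OO,\PP)$ if and only if
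\begin{enumerate}[(a)]
\item $T$ and $P$ are closed,
\item $T\models\PP/P$ and $P\models\PP/T$, and
\item no closed $X\subsetneq T$ satisfies $\PP/P$, and no closed $X$ with $T\subseteq X\subsetneq P$ satisfies $\PP/T$.
\end{enumerate}
A stable partition is induced by exactly one MKNF model, namely $(M_T,M_P)$ where $M_X=\{I\mid I\models\OB{\OO}{X}\}$.
\end{lemma}
\begin{proof}
By the truth tables, $\KB$ holds in $(M',N')$ relative to $(M,N)$ exactly when all members of $M'$ satisfy $\OO$, $T'\models\PP/P$, and $P'\models\PP/T$.
An MKNF interpretation that consists of models of $\OO$ induces a partition of closed sets.
Conversely, if $T\subseteq P$ are closed, then $(M_T,M_P)$ is the componentwise largest such interpretation that induces $(T,P)$.
Hence (a) is necessary, and only $(M_T,M_P)$ can be a model that induces $(T,P)$.
It is a model if and only if (b) holds and there is no partition $(T',P')\ne(T,P)$ of closed sets with $T'\subseteq T$, $P'\subseteq P$, $T'\models\PP/P$, and $P'\models\PP/T$.

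If such a partition exists, then $T'$ violates (c) when $T'\ne T$, and $P'$ violates (c) otherwise.
If (b) holds and $X$ violates (c), then $(X,P)$ or $(T,X)$ is such a partition.
\end{proof}

In the terms of Killen and You, (b) says that the set $H^{(T,P)}_{\KB}$ of head-cuts is nonempty, and (c) says that the operator $Q^R_{(T,P)}$ derives all of $P$ for every head-cut $R$ in this set.
A normal program has only one such head-cut, so (c) has a short certificate.

\begin{definition}
Let $\PP$ be normal.
A \emph{derivation} of $(T,P)$ is a list $c_1,\dots,c_m$ of the atoms of $P$ without repetition, together with an index $r$ such that $T=\{c_1,\dots,c_r\}$, in which each $c_i$ is justified in one of two ways.
Either $\OO$ and $c_1,\dots,c_{i-1}$ entail $c_i$, or $c_i$ is the head of a rule whose body is contained in $\{c_1,\dots,c_{i-1}\}$.
This rule must belong to $\PP/P$ if $i\le r$ and to $\PP/T$ if $i>r$.
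\end{definition}

\begin{lemma}\label{lem:derivation}
If $\PP$ is normal and $(T,P)$ satisfies (a) and (b), then $(T,P)$ is stable if and only if it has a derivation.
\end{lemma}
\begin{proof}
($\Rightarrow$)
Starting from the empty list, append new atoms justified by $\OO$ or by $\PP/P$ for as long as possible.
By (a) and (b), the listed atoms stay inside $T$.
At the end they form a closed set that satisfies $\PP/P$, which is $T$ by (c).
Continuing in the same way with $\PP/T$ yields $P$.

($\Leftarrow$)
By induction along the list, a closed set that satisfies $\PP/P$ contains $T$, and a closed superset of $T$ that satisfies $\PP/T$ contains $P$.
Thus (c) holds.
\end{proof}

\section{A Translation to a Single Normal Knowledge Base}\label{sec:upper}

We first observe that changing the rules is not enough, no matter how many auxiliary atoms we allow.
The \emph{restriction} of a partition $(T^*,P^*)$ of a larger set of atoms is $(T^*\cap A,P^*\cap A)$.

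\begin{example}
Let $\PP$ consist of the fact $\K a,\K b\leftarrow$.
Suppose that a normal program $\PP^*$ is such that, for every $\OO$, the stable partitions of $(\OO,\PP)$ are the restrictions of those of $(\OO,\PP^*)$.
The partition $(\{a,b\},\{a,b\})$ is stable for $(a\equiv b,\PP)$, so $(a\equiv b,\PP^*)$ has a stable partition $(T^*,P^*)$ with $a,b\in T^*$.
Take a derivation of it, and assume by symmetry that $a$ is listed before $b$.
Only the step for $b$ can depend on the ontology, so the list is also a derivation under the ontology $a\supset b$.
The sets $T^*$ and $P^*$ remain closed, and hence $(T^*,P^*)$ is stable for $(a\supset b,\PP^*)$.
Its restriction is not stable for $(a\supset b,\PP)$, because $\{b\}$ is closed and satisfies the fact.
Thus $\PP^*$ does not exist.
\end{example}

We therefore let a translation add axioms and copy the ontology.
The $i$th \emph{copy} $\OO^{(i)}$ is obtained by replacing each predicate symbol $q$ with a fresh symbol $q^{(i)}$.
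We write $a^{(i)}$ for the corresponding copy of a ground atom $a$.

\begin{definition}\label{def:translation}
Let $\Gamma$ be a Boolean combination of first-order sentences and $k$ placeholders, and let $\Gamma[\OO]$ be the result of replacing the placeholders with $\OO^{(1)},\dots,\OO^{(k)}$.
Let $\PP^*$ be a normal program with $A\subseteq\KA(\PP^*)$.
The pair $(\Gamma,\PP^*)$ is a \emph{$k$-translation} of $\PP$ if, for every ontology $\OO$, the stable partitions of $(\OO,\PP)$ are exactly the restrictions of the stable partitions of $(\Gamma[\OO],\PP^*)$.

A $k$-translation is \emph{faithful} if restriction is always one-to-one on these stable partitions.
It is \emph{conjunctive} if $\Gamma$ is a conjunction of placeholders and ground formulas.
Its \emph{size} is the number of occurrences of atoms, placeholders, and logical symbols in $\Gamma$ and $\PP^*$.
\end{definition}

The size does not include the copies themselves.
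By Lemma~\ref{lem:stable}, a faithful translation gives a bijection between MKNF models.
Our upper bounds are faithful and conjunctive, while our lower bound assumes neither property.

Before we construct translations, we isolate what a normal knowledge base can compute.
It can guess a partition, using two bits for each atom as in the unfolding of partiality by Janhunen et al.\ \cite{JNSSY06}.
It can then ask a sequence of satisfiability questions about $k$ traces, where each question may depend on the earlier answers.

\begin{definition}
A \emph{$k$-query circuit} is a Boolean circuit of fan-in two with three kinds of inputs: \emph{bits} $b_1,\dots,b_L$ where $L>2n$, the atoms $a^{(i)}$ for $a\in A$ and $1\le i\le k$, and \emph{scratch variables}.
The first $2n$ bits are also named $\tau_a$ and $\rho_a$ for $a\in A$.
For each $j>2n$ there is a designated gate $\psi_j$, called a \emph{query}, that is not reachable from any of $b_j,\dots,b_L$.

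Given a consistent ontology $\OO$ and sets $T,P\subseteq A$, the bits receive values $v_1,\dots,v_L$ in order.
The bit $\tau_a$ is $1$ iff $a\in T$, and $\rho_a$ is $1$ iff $a\in P$.
Under given values of $b_1,\dots,b_{j-1}$, the query $\psi_j$ is \emph{satisfiable} if it is true for some values of the scratch variables and some $Z_1,\dots,Z_k\in\Tr(\OO)$, where $a^{(i)}$ is true iff $a\in Z_i$.
We put $v_j=0$ if $\psi_j$ is satisfiable under $v_1,\dots,v_{j-1}$, and $v_j=1$ otherwise.
The circuit \emph{accepts} $(T,P)$ if $v_L=1$.
\end{definition}

Queries may share gates and scratch variables, but each query chooses its traces and scratch values anew.
The size of a circuit is its number of gates and inputs.

\begin{lemma}\label{lem:compile}
Suppose that, for every consistent $\OO$, a $k$-query circuit of size $\sigma$ with $L$ bits accepts exactly the stable partitions of $(\OO,\PP)$.
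Then $\PP$ has a faithful conjunctive $k$-translation of size $O(\sigma)$ with at most $3L$ \Katoms{}.
\end{lemma}
\begin{proof}
Introduce a fresh propositional atom for each bit, scratch variable, and gate.
Also introduce $\bar b_j$ for each $j$, $q_j$ for each $j>2n$, and an atom $u$.
Let $\Gamma$ be the conjunction of the $k$ placeholders, the equivalences that define each gate from its arguments, and the formulas
\[
\neg(b_j\wedge\bar b_j)\quad(1\le j\le L),\qquad\qquad \psi_j\vee q_j\quad(2n<j\le L),\qquad\qquad \neg\bar b_L .
\]
Let $\PP^*$ consist of the rule $\K u\leftarrow\Not u$ and the rules
\begin{align*}
\K b_j&\leftarrow\Not\bar b_j & \K\bar b_j&\leftarrow\Not b_j && (j\le 2n),\\
\K b_j&\leftarrow\K q_j & \K\bar b_j&\leftarrow\Not q_j && (j>2n),\\
\K a&\leftarrow\K\tau_a & \K a&\leftarrow\K\rho_a,\ \Not u && (a\in A).
\end{align*}
The size is $O(\sigma)$ and there are $3L-n+1$ \Katoms{}.
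If $\OO$ is inconsistent, then so is $\OO^*=\Gamma[\OO]$, and neither knowledge base has a stable partition.
Assume that $\OO$ is consistent.

The copies have disjoint predicates and a common domain, so any $k$ traces can be realized in one interpretation.
The atoms of $A\cup\{u\}$ do not occur in $\OO^*$, and $q_j$ occurs only in $\psi_j\vee q_j$.
Let $S\subseteq\KA(\PP^*)$ contain neither $\bar b_L$ nor any pair $b_j,\bar b_j$.
We use two facts.
\begin{enumerate}[(1)]
\item \emph{$\OB{\OO^*}{S}$ is consistent, and any \Katom{} outside $S$ that it entails is one of the $q_j$.}
Indeed, make all $q_j$ true, and make any other \Katom{} true iff it is in $S$.
Any choice of traces and scratch values extends this assignment to a model.
\item \emph{If $q_j\notin S$ and $S$ contains $b_i$ or $\bar b_i$ for every $i<j$, then $\OB{\OO^*}{S}\models q_j$ iff $\psi_j$ is unsatisfiable under the values that $S$ encodes.}
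Indeed, a model in which $q_j$ is false gives these values to the earlier bits and makes $\psi_j$ true.
Conversely, if $\psi_j$ is satisfiable, we use the satisfying traces and scratch values in (1) and then make $q_j$ false.
\end{enumerate}
For an accepted pair $(T,P)$ with values $v_1,\dots,v_L$, define
\begin{equation}\label{eq:lift}
\begin{split}
T^*&=T\cup\{b_j\mid v_j=1\}\cup\{\bar b_j\mid v_j=0\}\cup\{q_j\mid j>2n,\ v_j=1\},\\
P^*&=T^*\cup P\cup\{u\}.
\end{split}
\end{equation}
Accepted pairs have $T\subseteq P$, so the restriction of $(T^*,P^*)$ is $(T,P)$.
It remains to show that a partition is stable for $(\OO^*,\PP^*)$ if and only if it has the form \eqref{eq:lift}.

($\Leftarrow$)
Both sets in \eqref{eq:lift} are closed by (1) and (2), and condition (b) holds by inspection of the rules.
To obtain a derivation, first list $b_j$ or $\bar b_j$ for $j\le 2n$.
Then, for $j=2n+1,\dots,L$, list $q_j,b_j$ if $v_j=1$ and $\bar b_j$ if $v_j=0$.
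Finish $T^*$ by listing $T$, and then list $u$ and $P\setminus T$.
Each listed $q_j$ is justified by (2), and every other atom is justified by a rule.
Lemma~\ref{lem:derivation} shows that the partition is stable.

($\Rightarrow$)
Let $(T^*,P^*)$ be stable.
Because $P^*$ is closed, it contains neither $\bar b_L$ nor any pair $b_j,\bar b_j$.
For $j\le 2n$, one of $b_j,\bar b_j$ is outside $P^*$, so the other is in $T^*$ by (b).
Now let $j>2n$.
If $q_j\notin P^*$, then $\bar b_j\in T^*$.
If $q_j\in P^*$, then $b_j\in P^*$ and thus $\bar b_j\notin P^*$.
The rule for $\bar b_j$ then forces $q_j\in T^*$, and so $b_j\in T^*$.
Hence $T^*$ and $P^*$ agree on all of the atoms $b_j,\bar b_j,q_j$ and encode a value for each bit.
For $j>2n$, this value is $1$ iff $q_j\in T^*$.

Let $T$ and $P$ be the sets encoded by the first $2n$ bits.
No rule has head $q_j$.
By Lemma~\ref{lem:derivation} and the closedness of $T^*$, we therefore have $q_j\in T^*$ iff $\OB{\OO^*}{T^*\setminus\{q_j\}}\models q_j$.
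By (2) and induction on $j$, the encoded values are those that the circuit computes on $(T,P)$.
Since $\bar b_L\notin P^*$, the circuit accepts, and in particular $T\subseteq P$.

By (1), the atoms of $A\cup\{u\}$ can be justified only by rules.
If $u\notin P^*$, then (b) gives $u\in T^*$, which is impossible.
Thus $u\in P^*$, and both kinds of rules that contain $\Not u$ are absent from $\PP^*/P^*$.
It follows that $u\notin T^*$ and $T^*\cap A=T$.
These rules are then present in $\PP^*/T^*$, which gives $P^*\cap A=T\cup P=P$.
So $(T^*,P^*)$ has the form \eqref{eq:lift}.
\end{proof}

We now build circuits that check the conditions of Lemma~\ref{lem:stable}.
The two parts of (c) have the same shape.
Let $(B,U,S)$ be either $(\emptyset,T,P)$ or $(T,P,T)$, and call $X$ a \emph{candidate} if $B\subseteq X\subsetneq U$ and $X\models\PP/S$.
Being a candidate can be computed from the bits of $X$, $T$, and $P$ with $O(\|\PP\|)$ gates.
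A \emph{minimality test} is a sequence of queries such that, whenever $U$ is closed, the last query is satisfiable iff there is a closed candidate.

Minimality tests for the two choices of $(B,U,S)$ are all that we need.
To check (a) for $U\in\{T,P\}$, we use the query ``$U\subseteq Z_1$'' and, for each $a\in A$, the query ``$U\subseteq Z_1$ and $a\notin Z_1$''.
The set $U$ is closed iff the first query is satisfiable and the second is satisfiable for all $a\notin U$.
The statement that $T\subseteq P$ and (a)--(c) hold is then a Boolean function of the bits obtained so far, and we take its negation as the last query $\psi_L$.
Apart from the two tests, this circuit has $O(n)$ bits and size $O(\|\PP\|+kn)$.

\begin{theorem}\label{thm:poly}
Let $p$ be the number of \Katoms{} that occur in positive bodies of $\PP$, and let $k\ge\max(p,1)$.
Then $\PP$ has a faithful conjunctive $k$-translation of size $O(\|\PP\|+kn)$ with $O(n)$ \Katoms{}.
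\end{theorem}
\begin{proof}
We show that the single query ``$U\cap Z_1\cap\dots\cap Z_k$ is a candidate'' is a minimality test.
Let $U$ be closed.
Any set of this form is closed, so a satisfiable query yields a closed candidate.

Conversely, let $X$ be a closed candidate.
Let $C$ be the set of atoms of $U\setminus X$ that occur in positive bodies.
If there are none, let $C$ instead consist of one atom of $U\setminus X$.
Then $1\le|C|\le k$.
For each $a\in C$, choose a trace that contains $X$ and omits $a$, and let $X'$ be the intersection of $U$ with these traces.
We have $X\subseteq X'\subsetneq U$, and $X'$ contains the same positive-body atoms as $X$.
A rule of $\PP/S$ whose body is contained in $X'$ thus has its body contained in $X$, so its head meets $X$ and hence $X'$.
Therefore $X'$ is a candidate, and the query is satisfiable by these traces, with repetitions if $|C|<k$.
Now apply Lemma~\ref{lem:compile}.
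\end{proof}

If the traces of $\OO$ are closed under intersection, as they are for a set of Horn clauses, then every closed set is a trace and the same query works for $\OO$ with $k=1$.
The following example shows why it does not work in general.

\begin{example}\label{ex:two}
Let $\OO=(y_1\vee y_2)\wedge(z\supset a\wedge b\wedge y_1\wedge y_2)$, and let $\PP$ be
\[
1:\ \K a,\K b\leftarrow\qquad\qquad 2:\ \K z\leftarrow\K y_1\qquad\qquad 3:\ \K z\leftarrow\K y_2 .
\]
The partition $(A,A)$ is not stable, since the head-cut that selects $\K a$ from rule $1$ derives only $\{a\}$.
However, every trace contains $y_1$ or $y_2$, so the only trace that satisfies the rules is $A$.
With one copy, the query of Theorem~\ref{thm:poly} finds no candidate.
With two copies, it finds $\{a\}=\{a,y_1\}\cap\{a,y_2\}$.
\end{example}

With fewer copies, we store some traces in the bits of the circuit.
Storing all of them may require $2^n$ entries.
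To do better, we observe that a closed set which needs more than $k$ traces involves only a special kind of trace, and we keep a representative family of these in the sense of Monien \cite{Mon85}.
The size of this family is controlled by the skew version of Bollob\'as's two-families theorem \cite{Bol65}.

\begin{theorem}[Frankl \cite{Fra82}, Kalai \cite{Kal84}]\label{thm:skew}
Let $F_1,\dots,F_m$ be sets of size at most $\beta$ and let $X_1,\dots,X_m$ be sets of size at most $\alpha$.
If $F_i\cap X_i=\emptyset$ for all $i$ and $F_i\cap X_j\ne\emptyset$ for all $i<j$, then $m\le\binom{\alpha+\beta}{\alpha}$.
\end{theorem}

The theorem is often stated for sets of exactly these sizes.
Padding the sets with distinct new elements gives the form above.

\begin{definition}
Fix $U\subseteq A$ and $1\le k\le n$, and let $d=n-k$.
A \emph{small triple} $(X,Z,a)$ consists of a trace $Z$, a set $X\subseteq U\cap Z$, and an atom $a\in U\setminus Z$ such that $|X|+|U\setminus Z|\le d$.
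A set $W\subseteq A$ \emph{serves} this triple if $X\subseteq W$ and $a\notin W$.
\end{definition}

Intuitively, $Z$ shows that $X$ does not entail $a$, and any trace that serves the triple shows the same.

\begin{lemma}\label{lem:few}
Let $(X_1,W_1,a_1),\dots,(X_m,W_m,a_m)$ be small triples such that $W_i$ does not serve the $j$th triple whenever $i<j$.
Then $m\le n2^{d}$.
\end{lemma}
\begin{proof}
Fix $a\in A$ and $0\le\alpha\le d$, and consider only the triples with $a_i=a$ and $|X_i|=\alpha$.
Put $F_i=U\setminus W_i$.
Then $|F_i|\le d-\alpha$ and $F_i\cap X_i=\emptyset$.
For $i<j$ we have $a\notin W_i$, so $X_j\not\subseteq W_i$ and thus $F_i\cap X_j\neq\emptyset$.
By Theorem~\ref{thm:skew}, there are at most $\binom{d}{\alpha}$ such triples.
Summing over $a$ and $\alpha$ gives the bound.
\end{proof}

\begin{theorem}\label{thm:upper}
For $1\le k\le n$, every program $\PP$ with $n$ \Katoms{} has a faithful conjunctive $k$-translation of size $O(\|\PP\|+n^2 2^{n-k})$ with $O(n^2 2^{n-k})$ \Katoms{}.
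\end{theorem}
\begin{proof}
Let $\ell=n2^d$.
Our minimality test first computes sets $W_1,\dots,W_\ell\subseteq A$, using $n$ queries for each.
Order $A$, and let scratch variables encode a set $X$ and an atom $a$, with $n$ variables for each.
The $h$th bit of $W_i$ is the value produced by the query
\begin{quote}
$(X,Z_1,a)$ is a small triple that none of $W_1,\dots,W_{i-1}$ serves, $Z_1$ agrees with the first $h-1$ bits of $W_i$, and $Z_1$ omits the $h$th atom.
\end{quote}
Recall that this value is $0$ iff the query is satisfiable.
If some small triple is not served by $W_1,\dots,W_{i-1}$, then $W_i$ is the lexicographically least trace that occurs in such a triple.
Otherwise $W_i=A$.
After $\ell$ rounds every small triple is served.
For if one were not, then each round would have found an unserved triple, and we would have $\ell+1$ triples that contradict Lemma~\ref{lem:few}.

The last query of the test is
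\begin{quote}
$X$ is a candidate, and each atom of $U\setminus X$ is omitted by a superset of $X$ among $Z_1,\dots,Z_k,W_1,\dots,W_\ell$.
\end{quote}
Let $U$ be closed.
Any $W_i$ that omits an atom is a trace.
So if the query is satisfied, then $X$ is the intersection of $U$ with some traces, and it is a closed candidate.

Conversely, let $X$ be a closed candidate.
Write $X=U\cap V_1\cap\dots\cap V_m$ with traces $V_i$ and with $m$ as small as possible.
Then $m\ge1$ because $X\ne U$.
If $m\le k$, we satisfy the query by choosing these traces for $Z_1,\dots,Z_k$.
Suppose that $m>k$.
By the minimality of $m$, for each $j$ there is an atom $c_j\in U$ that is omitted by $V_j$ and belongs to every other $V_i$.
These atoms are distinct and lie outside $X$.
For each $i$, the sets $X$, $U\setminus V_i$, and $\{c_j\mid j\ne i\}$ are therefore pairwise disjoint subsets of $U$, and
\[
|X|+|U\setminus V_i|\ \le\ n-(m-1)\ \le\ d .
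\]
Every $a\in U\setminus X$ is omitted by some $V_i$.
The triple $(X,V_i,a)$ is then small, so one of $W_1,\dots,W_\ell$ serves it.
Hence the query is satisfiable, and we have a minimality test.

The test has $n\ell+1$ queries.
The condition that $(X,Z_1,a)$ is a small triple needs $O(n^2)$ gates, which all rounds share.
Each round adds $O(n)$ gates for its prefix comparisons and $O(n)$ gates to extend the condition of not being served to the new set.
The last query needs $O(\|\PP\|+n(k+\ell))$ gates.
The bounds follow from Lemma~\ref{lem:compile}.
\end{proof}

Both translations can be written down in time polynomial in their size.

\section{A Matching Lower Bound}\label{sec:lower}

We now show that the factor $2^{n-k}$ is necessary as soon as there is one copy fewer than in Theorem~\ref{thm:poly}.
Our programs generalize Example~\ref{ex:two}.
Let $k\ge1$, and let $\mathcal H$ be a set of disjunctive facts whose set of atoms is $D$.
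Let $\FF$ be the family of minimal subsets of $D$ that meet every head in $\mathcal H$.
Take a set $Y$ of $k+1$ new atoms and one more new atom $z$, and define
\[
\PP_{\mathcal H,k}=\mathcal H\cup\{\K z\leftarrow\K y\mid y\in Y\}.
\]
This program has no negation and its dependency graph is acyclic.
Its set of \Katoms{} is $A=D\cup Y\cup\{z\}$, and $k+1$ of them occur in positive bodies.

Let $\OO_0$ be the propositional ontology with the axioms
\[
y\vee y'\quad(y,y'\in Y,\ y\ne y'),\qquad z\supset a\quad(a\in A),\qquad \Big(a\wedge\bigwedge X\Big)\supset z\quad(X\in\FF,\ a\in D\setminus X).
\]
For a function $f:\FF\to Y$, let $\OO_f$ extend $\OO_0$ with the axiom $\bigwedge X\supset f(X)$ for each $X\in\FF$.
Let $\OO_{f,X}$ be $\OO_f$ without this axiom for $X$.
Finally, put $E(X,y)=X\cup(Y\setminus\{y\})$ for $X\in\FF$ and $y\in Y$.
These sets are pairwise distinct.

\begin{lemma}\label{lem:family}
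For every $f:\FF\to Y$ and $X\in\FF$,
\[
\Tr(\OO_f)=\Tr(\OO_0)\setminus\{E(X',f(X'))\mid X'\in\FF\}
\quad\text{and}\quad
\Tr(\OO_{f,X})=\Tr(\OO_f)\cup\{E(X,f(X))\}.
\]
The partition $(A,A)$ is stable for $(\OO_f,\PP_{\mathcal H,k})$ and is not stable for $(\OO_{f,X},\PP_{\mathcal H,k})$.
\end{lemma}
\begin{proof}
Since $\FF$ is an antichain, each $E(X,y)$ is a trace of $\OO_0$.
It violates $\bigwedge X\supset y$.
Let $Z$ be any trace of $\OO_0$ that violates this formula.
Then $y\notin Z$, so $z\notin Z$ and $Y\setminus\{y\}\subseteq Z$.
As $X\subseteq Z$ and $z\notin Z$, we also have $Z\cap D=X$.
Thus $Z=E(X,y)$, which proves both equations.

The set $A$ is a trace of $\OO_f$ and satisfies the program.
A set that is closed under $\OO_f$ and satisfies the program contains some $X'\in\FF$.
It then contains $f(X')$ by closedness, $z$ by a rule, and all of $A$ by closedness.
So $(A,A)$ is stable by Lemma~\ref{lem:stable}.
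Under $\OO_{f,X}$, all of the sets $E(X,y)$ for $y\in Y$ are traces.
Their intersection $X$ is a closed proper subset of $A$ that satisfies the program, so $(A,A)$ is not stable.
\end{proof}

Intuitively, it takes all $k+1$ traces $E(X,y)$ to see that $X$ is closed, while an interpretation of the translated ontology sees only $k$ traces.
A derivation in the translated knowledge base must therefore carry some information about $f(X)$ for almost every $X$.
To measure this information, we adapt the random-order argument from the satisfiability coding lemma of Paturi et al.\ \cite{PPZ99}.

\begin{proposition}\label{prop:lower}
If a $k$-translation of $\PP_{\mathcal H,k}$ has $s$ \Katoms{}, then
\[
s+1\ \ge\ \frac{|\FF|}{k(k+3)\,n},\qquad\text{where } n=|D|+k+2 .
\]
\end{proposition}
\begin{proof}
Let $(\Gamma,\PP^*)$ be the translation and let $\nu=|\FF|$.
The \emph{views} of a first-order interpretation $J$ are the $k$ sets $\{a\in A\mid J\models a^{(i)}\}$.
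If $\OO$ is a propositional ontology over $A$, then $J\models\OO^{(i)}$ iff the $i$th view is a trace of $\OO$.
This gives the following principle for two such ontologies.
\begin{quote}
$(*)$\quad If no view of $J$ lies in the symmetric difference of $\Tr(\OO)$ and $\Tr(\OO')$, then $J\models\Gamma[\OO]$ iff $J\models\Gamma[\OO']$.
\end{quote}

\emph{Step 1: Classes and witnesses.}
By Lemma~\ref{lem:family}, for each $f:\FF\to Y$ the knowledge base $(\Gamma[\OO_f],\PP^*)$ has a stable partition $(T_f,P_f)$ with $A\subseteq T_f$.
Fix one, together with a derivation of it.
Put two functions in the same \emph{class} if their derivations have the same list and the same index $r$.
A derivation is determined by $r$ and by the position of each \Katom{}, with position $0$ for unlisted atoms.
So there are at most $(s+1)^{s+1}$ classes.

For each $f$, we also fix at most $2s+1$ models of $\Gamma[\OO_f]$ that witness the closedness of $T_f$ and $P_f$.
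One of them satisfies $P_f$.
In addition, for each $U\in\{T_f,P_f\}$ and each \Katom{} $c\notin U$, one of them satisfies $U$ and falsifies $c$.
Call $X\in\FF$ \emph{free for $f$} if $E(X,f(X))$ is not a view of any of these witnesses.
At least $\nu'=\nu-k(2s+1)$ members of $\FF$ are free for $f$.

\emph{Step 2: A free set excludes a value.}
Let $X$ be free for $f$.
We claim that there are an atom $y\in Y$ and a set $\mathcal B(f,X)\subseteq\FF\setminus\{X\}$ of size at most $k-1$ such that
\begin{equation}\label{eq:exclude}
g(X)\ne y\quad\text{for every $g$ in the class of $f$ that agrees with $f$ on $\mathcal B(f,X)$.}
\end{equation}
By $(*)$, the witnesses for $f$ are models of $\Gamma[\OO_{f,X}]$, so $T_f$ and $P_f$ are closed under this ontology too.
Condition (b) does not involve the ontology.
Still, $(T_f,P_f)$ is not stable for $(\Gamma[\OO_{f,X}],\PP^*)$, because its restriction $(A,A)$ is not stable for $(\OO_{f,X},\PP_{\mathcal H,k})$.
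By Lemma~\ref{lem:derivation}, the derivation fixed for $f$ has a step $c_i$ that is justified neither by a rule nor by $\Gamma[\OO_{f,X}]$.
Hence there is a model $J$ of $\Gamma[\OO_{f,X}]$ that satisfies $c_1,\dots,c_{i-1}$ and falsifies $c_i$.
For every $g$ in the class of $f$, this step must be justified by $\Gamma[\OO_g]$, and so $J\not\models\Gamma[\OO_g]$.

Taking $g=f$ and using $(*)$, we see that $E(X,f(X))$ is a view of $J$.
Let $\mathcal B(f,X)$ consist of all $X'\ne X$ such that some $E(X',y')$ is a view of $J$.
This set has at most $k-1$ members.
Since $|Y|=k+1$, there is a $y\in Y$ such that $E(X,y)$ is not a view of $J$.
Suppose that $g$ agrees with $f$ on $\mathcal B(f,X)$ and that $g(X)=y$.
By Lemma~\ref{lem:family}, the symmetric difference of $\Tr(\OO_g)$ and $\Tr(\OO_{f,X})$ consists of $E(X,y)$ and of sets $E(X',y')$ with $X'\neq X$ and $g(X')\ne f(X')$.
None of these is a view of $J$.
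Thus $J\models\Gamma[\OO_g]$ by $(*)$, and $g$ is not in the class of $f$.
This proves \eqref{eq:exclude}.

\emph{Step 3: Each class is small.}
Fix a class and draw a member of it as follows.
Order $\FF$ uniformly at random.
Go through $\FF$ in this order, and choose the value at each $X$ uniformly among the values taken at $X$ by those members of the class that agree with all earlier choices.

Consider a member $f$ of the class and a fixed order.
Let $G$ be the number of sets $X$ that are free for $f$ and come after all of $\mathcal B(f,X)$.
On the way to $f$, there are at most $k+1$ options at each step, and by \eqref{eq:exclude} there are at most $k$ options at each of these $G$ steps.
So $f$ is drawn with probability at least $(k+1)^{-\nu}(1+1/k)^{G}$.
Over the random order, a free set $X$ comes after all of $\mathcal B(f,X)$ with probability at least $1/k$, so the expectation of $G$ is at least $\nu'/k$.
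By Jensen's inequality, $f$ is drawn with overall probability at least $(k+1)^{-\nu}(1+1/k)^{\nu'/k}$.
The class therefore has at most $(k+1)^{\nu}(1+1/k)^{-\nu'/k}$ members.

\emph{Step 4: Counting.}
The classes cover all $(k+1)^\nu$ functions, so $(1+1/k)^{\nu'/k}\le(s+1)^{s+1}$.
We have $\ln(1+1/k)\ge1/(k+1)$, and $\ln(s+1)\ge1$ because $s\ge n\ge3$.
Thus
\[
\nu\ \le\ k(2s+1)+k(k+1)(s+1)\ln(s+1)\ \le\ k(k+3)(s+1)\ln(s+1).
\]
If $s+1\ge\nu$, there is nothing to prove.
Otherwise $\ln(s+1)\le\ln\nu\le n$, and the bound follows.
\end{proof}

We can now state the trade-off.
Let $s(n,p,k)$ be the least number such that every program with $n$ \Katoms{}, at most $p$ of which occur in positive bodies, has a $k$-translation with at most $s(n,p,k)$ \Katoms{}.

\begin{theorem}\label{thm:main}
Let $k\ge 1$ and $0\le p\le n$.
If $k\ge p$, then $s(n,p,k)=O(n)$.
If $k<p$, then
\[
\frac{2^{n-k}}{4n^4}-1\ \le\ s(n,p,k)\ \le\ O(n^2\,2^{n-k}).
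\]
The upper bounds are attained by faithful conjunctive translations.
The lower bound holds already for acyclic programs without negation.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:poly} and~\ref{thm:upper}.
The lower bound is trivial if $n\le k+2$.
Otherwise, let $D$ have $\delta=n-k-2\ge 1$ atoms, and let the heads of $\mathcal H$ be all subsets of $D$ of size $\lfloor\delta/2\rfloor+1$.
Then $\FF$ consists of the subsets of size $\lceil\delta/2\rceil$, so $|\FF|\ge2^\delta/(\delta+1)\ge 2^{n-k}/(4n)$.
The program $\PP_{\mathcal H,k}$ has $k+1\le p$ positive-body atoms.
Proposition~\ref{prop:lower} and $k+3\le n$ give the bound.
\end{proof}

The program in this proof is large, but almost the same bound holds for small programs.

\begin{corollary}\label{cor:linear}
\begin{enumerate}[(i)]
\item Fix $0<\varepsilon<1$.
For $k\ge1$ and $n\ge k+3$, there is a program of size $O(n)$ with $n$ \Katoms{} for which every $k$-translation has $\Omega((2-\varepsilon)^{n-k}/n^3)$ \Katoms{}.
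The hidden constants depend only on $\varepsilon$.
\item Let $1\le k(n)\le n$.
All programs $\PP$ have $k(n)$-translations of size polynomial in $\|\PP\|$ if and only if $n-k(n)=O(\log n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Let $|D|=\delta=n-k-2$.
Split $D$ into blocks of $2h-1$ atoms, and make each leftover atom a fact.
In each block, use all subsets of size $h$ as heads.
A block has $\binom{2h-1}{h}\ge2^{2h-1}/(2h)$ minimal subsets that meet its heads.
For a large enough constant $h$, this is at least $(2-\varepsilon)^{2h-1}$.
Then $|\FF|=\Omega((2-\varepsilon)^{\delta})$ and $\|\PP_{\mathcal H,k}\|=O(n)$, and Proposition~\ref{prop:lower} applies.

(ii) One direction is Theorem~\ref{thm:upper}.
For the other, a polynomial bound applied to the programs from (i) with $\varepsilon=1/2$ gives $(3/2)^{n-k(n)}\le n^{O(1)}$.
\end{proof}

\section{Consequences for Approximators in AFT}\label{sec:aft}

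Killen and You \cite{KY22} relate the models of a disjunctive knowledge base to AFT \cite{DMT00} through the approximators of its induced normal knowledge bases.
No one of these approximators captures all models in general.
For the fact $\K a,\K b\leftarrow$ and the empty ontology, each of the two induced knowledge bases yields just one of the two models.
A translation provides one approximator for all of them.

For a normal knowledge base $\KB=(\OO,\PP)$, Liu and You \cite{LY21} define the approximator $\Phi_\KB$ on pairs of subsets of $\KA(\PP)$ by
\begin{align*}
\Phi_\KB(T,P)_1&=\{a\mid\OB{\OO}{T}\models a\}\cup\{a\mid (a\leftarrow C)\in\PP/P,\ C\subseteq T\},\\
\Phi_\KB(T,P)_2&=\{a\mid\OB{\OO}{P}\models a\}\cup\{a\mid (a\leftarrow C)\in\PP/T,\ C\subseteq P,\ \OB{\OO}{T}\not\models\neg a\},
\end{align*}
where $a$ ranges over $\KA(\PP)$.
A pair $(T,P)$ is a \emph{stable fixpoint} if $T=\lfp\,\Phi_\KB(\cdot,P)_1$ and $P=\lfp\,\Phi_\KB(T,\cdot)_2$.
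We call a stable fixpoint \emph{admissible} if $T\subseteq P$ and $\OB{\OO}{G}$ is satisfiable for $G=\lfp\,\Phi_\KB(\cdot,T)_1$.
We use the following case of their characterization.

\begin{theorem}[Liu and You \cite{LY21}]\label{thm:LY}
Let $\KB$ be normal and let $(T,P)$ be a partition of closed sets.
Then $(M_T,M_P)$ is an MKNF model of $\KB$ if and only if $(T,P)$ is an admissible stable fixpoint of $\Phi_\KB$.
\end{theorem}

\begin{corollary}
Let $\KB=(\OO,\PP)$ be a knowledge base whose program is finite and ground and has $p$ positive-body atoms.
One can construct in polynomial time a normal knowledge base $\KB^*$, whose ontology consists of $\max(p,1)$ copies of $\OO$ and ground formulas, such that restriction is a bijection from the admissible stable fixpoints of $\Phi_{\KB^*}$ to the stable partitions of $\KB$.
\end{corollary}
\begin{proof}
Let $\KB^*=(\Gamma[\OO],\PP^*)$ be given by Theorem~\ref{thm:poly}, and let $(T^*,P^*)$ be an admissible stable fixpoint.
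The operator $\Phi_{\KB^*}(T^*,\cdot)_2$ is pointwise contained in $\Phi_{\KB^*}(\cdot,T^*)_1$, so $P^*$ is contained in the least fixpoint of the latter.
Hence $P^*$ and $T^*$ are consistent with $\Gamma[\OO]$.
As fixpoints, both sets contain all \Katoms{} that they entail, and so they are closed.
By Theorem~\ref{thm:LY} and Lemma~\ref{lem:stable}, the admissible stable fixpoints are exactly the stable partitions of $\KB^*$.
The claim follows because the translation is faithful.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that one normal knowledge base can replace the head-cuts of a ground disjunctive knowledge base.
For translations that do not depend on the ontology, we have determined the worst-case number of \Katoms{} for every number of copies, up to a factor polynomial in $n$.
The lower bound uses only a total partition of the original knowledge base, and its proof never alters the chosen partitions of the translation.
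It therefore also holds when both sides are restricted to two-valued models.

The translation moves the cost of checking head-cuts into entailment.
The new axioms are not Horn, so a tractable ontology generally becomes an intractable one.
Some such loss is to be expected.
Deciding whether a disjunctive program has a partial stable model \cite{Prz91} is $\Sigma_2^P$-complete \cite{EG95}, whereas Lemma~\ref{lem:derivation} places model existence in NP for normal knowledge bases with polynomial-time consistency and entailment checks.
Also, the auxiliary bits are two-valued, so the bijection between models does not preserve their precision order.
In particular, it does not preserve well-founded models.

The lower bound depends on the form of Definition~\ref{def:translation} in two ways.
First, the translation is fixed before the ontology is known.
The ontologies $\OO_f$ are exponentially large, and the bound says nothing about translations that inspect the ontology or grow with it.
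Second, placeholders do not occur under quantifiers.
A construction that applies one set of axioms to several groups of fresh individuals has to be charged one copy for each group.

One question that remains is the trade-off for heads of bounded size.
Taking $h=2$ in the proof of Corollary~\ref{cor:linear} gives a lower bound of $\Omega(3^{(n-k)/3}/n^3)$ for heads with at most two atoms.
We do not know the exact base of the exponential in this case.

\end{document}
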